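# Error Bounds Forced by the Active Manifold under $C^1$ Partial Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the shape of a $C^1$ active manifold can force an error bound on every function for which it is active. We first determine which manifolds, and which restrictions to them, occur at nondegenerate critical points of partly smooth functions. A dichotomy follows. Either every such function has a strict local minimum, a linear error bound and Kurdyka–Łojasiewicz (KL) exponent $1/2$, or one of them has no local minimum at the point and satisfies no KL inequality there. We then derive a forced error bound from the least total curvature of the normal sections of the manifold. This bound is optimal for curves, for manifolds defined by weakly convex constraints, and for isolated singularities with power-type derivative bounds. A surface in $\mathbb R^3$ shows that it is not optimal in general. Finally, the points at which an $m$-dimensional manifold forces the gauge $t^\alpha$ form a set of Hausdorff dimension at most $m\alpha$, and this value is attained.

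**Keywords:** error bounds, partial smoothness, Kurdyka–Łojasiewicz property, total curvature, delta-convex maps

**MSC Classification:** 49J52, 49J53, 90C30, 26B25

## 1 Introduction

Near a nondegenerate critical point, a partly smooth function is largely governed by two objects: its active manifold and its restriction to that manifold [2, 3]. Error bounds and the Kurdyka–Łojasiewicz (KL) property are normally read from the restriction. Li and Pong [4] and Lewis and Tian [5] passed the KL property from the restriction to the ambient function. Wu, Lee and Xie [1] proved that both the KL property and a generalized error bound (GEB) pass in both directions, with no change of desingularizer or gauge, even when the manifold is only $C^1$.

Their example of a manifold that is not $C^2$ is the $\ell_p$ sphere with $1<p<2$. For a linear objective on the planar $\ell_p$ ball, minimized on a coordinate axis, they compute the gauge $t^{p-1}$ [1, Sec. 6.1]. The number $p-1$ is also the Hölder exponent of the tangent line of the sphere. This coincidence suggests the following question.

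> *Can the active manifold alone force an error bound on every function for which it is active, and if so, with which gauge?*

For $C^2$ manifolds the answer is no, since any $C^2$ function with a critical point can serve as the restriction. Below $C^2$ the answer can be yes, but the Hölder class does not decide it. Consider the two $C^{1,1/2}$ surfaces given in cylindrical coordinates by
$$x_3=r^{3/2}\qquad\text{and}\qquad x_3=r^{3/2}\cos2\vartheta. \tag{1.1}$$
We will see that the first forces the gauge $t^{1/2}$ at the origin. The second forces no error bound at all.

The closest earlier results concern convex problems. Curvature of a convex feasible set makes linear objectives grow, a fact used in the analysis of conditional gradient methods [6, 7]. In our question neither a feasible set nor an objective is given, the codimension is arbitrary, and the manifold need not lie on one side of a tangent hyperplane.

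Our structural theorem builds on two known ideas. Zajíček [8] showed that the singular sets of a convex function are covered by delta-convex surfaces. For convex objectives, the convexity that we exploit is that of the $\mathcal U$-Lagrangians of Lemaréchal, Oustry and Sagastizábal [9]. We express it through the control functions of Veselý and Zajíček [10]. To our knowledge, the error bounds implied by the manifold itself have not been determined before.

Our contributions are as follows.

- We characterize the restrictions that a given $C^1$ manifold can carry (Theorem 3.2). A manifold is active for some function exactly when it is locally the graph of a difference of maps with convex $C^1$ components. For a curve, this means finite total curvature (Corollary 3.4).
- We prove a dichotomy for every such manifold. If it forces local minimality, or any error bound relative to the point, or any KL inequality, then it forces all three, with a linear gauge and KL exponent $1/2$ (Theorem 4.2).
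- We obtain a forced gauge from the curvature of normal sections (Proposition 4.3). For three classes of manifolds, we show that this curvature determines exactly which gauges are forced (Theorem 4.4).
- We find the sharp bound on the dimension of the set of points at which a Hölder gauge is forced (Theorem 5.1).

Section 2 fixes notation, and Section 3 describes the possible manifolds and restrictions. The results on forced error bounds are in Sections 4 and 5. Section 6 returns to the $\ell_p$ example, and Section 7 concludes. The appendices contain a counterexample and the proofs of two lemmas.

## 2 Notation and Preliminaries

We follow [11] for variational analysis. The Fréchet and limiting subdifferentials are $\hat\partial f$ and $\partial f$. Positive constants $c,C$ may change from line to line. For a $C^1$ map $F$, we write
$$R_F(u',u)=F(u')-F(u)-DF(u)(u'-u).$$

We will use the following fact. A $C^1$ function on a ball is convex if it is locally convex outside one point, or outside a ray when the dimension is at least two. Indeed, its derivative is nondecreasing along each line that meets the exceptional set at most once, and such lines are dense.

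### 2.1 Manifolds

Let $\mathcal M\subset\mathbb R^n$ be an embedded $C^1$ manifold of dimension $m$, with $1\le m<n$, and let $\bar x\in\mathcal M$. Let $T$ and $N$ be its tangent and normal spaces at $\bar x$. Near $\bar x$, the manifold is parametrized by
$$X(u)=\bar x+u+v(u),$$
where $v$ is a $C^1$ map from a ball around $0\in T$ into $N$, with $v(0)=0$ and $Dv(0)=0$ [1, Lemma 2.1]. We take the radius of the ball at most one, and small enough that $\|Dv\|\le1$.

The *trace* of a function $f$ is $g(u)=f(X(u))-f(\bar x)$. If $f|_{\mathcal M}$ is $C^1$, with Riemannian gradient $\nabla_{\mathcal M}f$, then $\nabla g(u)=DX(u)^*\nabla_{\mathcal M}f(X(u))$. Therefore
$$\begin{gathered}\|u'-u\|\le\|X(u')-X(u)\|\le\sqrt2\,\|u'-u\|,\\ \|\nabla_{\mathcal M}f(X(u))\|\le\|\nabla g(u)\|\le\sqrt2\,\|\nabla_{\mathcal M}f(X(u))\|.\end{gathered}\tag{2.1}$$

For a unit vector $e\in T$, the curve $s\mapsto X(se)$, $s\ge0$, is the *normal section* in direction $e$. Define
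$$\tau_e(t)=\text{the total variation of }s\mapsto Dv(se)e\text{ on }[0,t],\qquad \tau(t)=\inf_{\|e\|=1}\tau_e(t).$$
Up to an absolute factor, $\tau_e(t)$ is the total curvature of the section over $[0,t]$. Since $Dv(0)=0$, we have
$$\|v(te)\|\le t\,\tau_e(t).\tag{2.2}$$

### 2.2 Partial Smoothness and Error Bounds

We work under the standing assumption of [1], namely $C^1$ partial smoothness together with nondegeneracy.

**Definition 2.1.** The class $\mathcal A=\mathcal A(\mathcal M,\bar x)$ consists of the proper closed functions $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with the following properties.

1. *Restricted smoothness:* $f|_{\mathcal M}$ is finite and $C^1$ near $\bar x$.
2. *Sharpness and nondegeneracy:* $\hat\partial f(\bar x)$ is contained in $N$ and is a neighborhood of $0$ in $N$.
3. *Prox-regularity:* there are $\epsilon>0$ and $\rho\ge0$ such that
$$f(x')\ge f(x)+\langle y,x'-x\rangle-\tfrac\rho2\|x'-x\|^2$$
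whenever $x,x'\in B_\epsilon(\bar x)$, $f(x)<f(\bar x)+\epsilon$, $y\in\partial f(x)$ and $\|y\|<\epsilon$.
4. *Inner semicontinuity:* for every $y\in\partial f(\bar x)$ near $0$, we have $\operatorname{dist}(y,\partial f(x))\to0$ as $x\to\bar x$ in $\mathcal M$.

We call $\mathcal M$ *admissible* at $\bar x$ if $\mathcal A\ne\emptyset$.

A *gauge* is an increasing homeomorphism $\phi$ of $[0,\infty)$. It is *doubling* if $\phi(2t)=O(\phi(t))$ as $t\downarrow0$. We say that $f$ satisfies the *GEB with gauge $\phi$* if
$$\phi(\|x-\bar x\|)\le\theta\operatorname{dist}(0,\hat\partial f(x))\tag{2.3}$$
for some $\theta,\nu>0$ and all $x$ near $\bar x$ with $f(x)\le f(\bar x)+\nu$. This is [1, Def. 4.1] with target set $\{\bar x\}$, so it implies the same bound for every target set containing $\bar x$.

The *KL property* at $\bar x$ requires
$$\psi'(f(x)-f(\bar x))\,|\nabla f|(x)\ge c$$
for $x$ near $\bar x$ with $f(\bar x)<f(x)<f(\bar x)+\nu$. Here $|\nabla f|$ is the slope and $\psi$ is a desingularizer [1, Def. 5.1]. KL exponent $a$ means $\psi(t)=t^{1-a}$.

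**Definition 2.2.** The manifold $\mathcal M$ *forces* the gauge $\phi$ at $\bar x$ if it is admissible at $\bar x$ and every $f\in\mathcal A$ satisfies (2.3). The constants and neighborhoods may depend on $f$.

We use three results of [1].

**Proposition 2.3** ([1, Thm. 3.6, Thm. 4.10, Prop. 5.4]). *Let $f\in\mathcal A$.*

*(a) There is $c>0$ such that $f(\bar x+u+w)\ge f(X(u))+c\|w-v(u)\|$ for all small $u\in T$ and $w\in N$.*

*(b) The GEB (2.3) holds if and only if $\phi(\|x-\bar x\|)=O(\|\nabla_{\mathcal M}f(x)\|)$ as $x\to\bar x$ in $\mathcal M$.*

*(c) If (2.3) holds with $\phi(t)=t^\alpha$ and $0<\alpha\le1$, then $f$ has KL exponent $\alpha/(1+\alpha)$ at $\bar x$.*

By (b) and (2.1), the GEB with a doubling gauge is equivalent to
$$\phi(\|u\|)=O(\|\nabla g(u)\|)\qquad\text{as }u\to0.\tag{2.4}$$

## 3 Admissible Manifolds and Their Traces

This section shows that a trace must be at least as convex as the manifold is curved, up to a constant factor and a quadratic term. It also shows that nothing more is required.

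**Definition 3.1** (cf. [10]). A *control* is a $C^1$ function $L$ on a ball around $0\in T$ such that $L(0)=0$, $\nabla L(0)=0$ and
$$\|R_v(u',u)\|\le R_L(u',u)\qquad\text{for all }u,u'\text{ in the ball}.\tag{3.1}$$
The set of controls is denoted by $\mathcal K$.

Condition (3.1) says exactly that $L-\langle y,v\rangle$ is convex for every $y\in N$ with $\|y\|\le1$. In particular, $L$ is convex and
$$\|v(u)\|\le L(u)\le\langle\nabla L(u),u\rangle.\tag{3.2}$$

**Theorem 3.2.** *A function $g$ coincides near $0$ with the trace of some $f\in\mathcal A$ if and only if, near $0$,*
$$g=\kappa L-\rho\|\cdot\|^2\qquad\text{for some }\kappa>0,\ \rho\ge0,\ L\in\mathcal K.\tag{3.3}$$
*In that case $f$ can be chosen finite and weakly convex, and convex if $\rho=0$.*

*Proof.* Let $f\in\mathcal A$, with constants $\epsilon,\rho$ as in Definition 2.1. Let $\mathbb B$ be the closed unit ball of $N$. Choose $\delta\in(0,\epsilon/2)$ so that $\delta\mathbb B\subset\hat\partial f(\bar x)$ and inner semicontinuity holds at each point of $\delta\mathbb B$. As in the proof of [1, Thm. 3.6], for all $u$ near $0$ we have
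$$\operatorname{dist}(\delta d,\partial f(X(u)))<\delta/2\qquad\forall d\in\mathbb B.$$
Otherwise there would be violating sequences $u_k\to0$ and $d_k\to d$, contradicting inner semicontinuity at $\delta d$.

Fix $u,u'$ near $0$. Choose $d\in\mathbb B$ with $\langle d,R_v(u',u)\rangle=\|R_v(u',u)\|$. Then choose $y\in\partial f(X(u))$ with $\|y-\delta d\|<\delta/2$. Since $\|y\|<\epsilon$, prox-regularity and (2.1) give
$$g(z)\ge g(u)+\langle y,X(z)-X(u)\rangle-\rho\|z-u\|^2$$
for all $z$ in a fixed neighborhood of $0$. Equality holds at $z=u$, so $\nabla g(u)=DX(u)^*y$. Taking $z=u'$ and using $R_X=R_v$, we obtain
$$R_g(u',u)+\rho\|u'-u\|^2\ge\langle y,R_v(u',u)\rangle\ge\tfrac\delta2\|R_v(u',u)\|.$$
The same argument with $u=0$ and $y=0$ gives $\nabla g(0)=0$. Hence $(2/\delta)(g+\rho\|\cdot\|^2)\in\mathcal K$.

Conversely, let $L\in\mathcal K$. For $u\in T$ near $0$ and $w\in N$, define
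$$f_L(\bar x+u+w)=L(u)+\|w-v(u)\|=\max_{y\in\mathbb B}\{\langle y,w\rangle+L(u)-\langle y,v(u)\rangle\}.$$
The last expression shows that $f_L$ is convex. Being Lipschitz near $\bar x$, it agrees there with a finite convex function on $\mathbb R^n$, which we also call $f_L$. The chain rule gives
$$\partial f_L(X(u))=\{\nabla L(u)+y-Dv(u)^*y:\ y\in\mathbb B\}.\tag{3.4}$$
This set depends continuously on $u$ and equals $\mathbb B$ at $u=0$. Thus $f(x)=\kappa f_L(x)-\rho\|P_T(x-\bar x)\|^2$ has all four properties of Definition 2.1, and its trace is (3.3). ∎

Our next lemma compares controls with the curvature of normal sections.

**Lemma 3.3.** *If $L\in\mathcal K$, then $\tau_e(t)\le\langle\nabla L(te),e\rangle$ for every unit $e\in T$ and all $t\ge0$ with $te$ in the domain of $L$.*

*Proof.* For $s<s'$, we have
$$R_v(s'e,se)+R_v(se,s'e)=(s'-s)\bigl(Dv(s'e)e-Dv(se)e\bigr),$$
and the same identity holds for $L$. Hence (3.1) gives
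$$\|Dv(s'e)e-Dv(se)e\|\le\langle\nabla L(s'e)-\nabla L(se),e\rangle.$$
Summing over a partition of $[0,t]$ proves the claim. ∎

**Corollary 3.4.**

*(a) The manifold $\mathcal M$ is admissible at $\bar x$ if and only if each component of $v$ is a difference of convex $C^1$ functions near $0$. In that case $\mathcal A$ contains a convex function.*

*(b) A curve is admissible at $\bar x$ if and only if it has finite total curvature near $\bar x$.*

*(c) Suppose that $\nabla_{\mathcal M}f$ is Hölder continuous with exponent $\beta\in(0,1]$ near $\bar x$ for some $f\in\mathcal A$. Then $\mathcal M$ is $C^{1,\beta}$ near $\bar x$.*

*Proof.* (a) By Theorem 3.2, admissibility means $\mathcal K\ne\emptyset$. Use orthonormal coordinates in $N$. If $L\in\mathcal K$, then $v_i=(L+v_i)-L$ is a decomposition of the required kind. If $v_i=a_i-b_i$ with $a_i,b_i$ convex and $C^1$, then $\sum_i(a_i+b_i)$, minus its linearization at $0$, is a control.

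(b) Necessity follows from Lemma 3.3. Conversely, if $v'$ has bounded variation, its variation function is continuous. For the two unit vectors $e\in T$ and $t\ge0$, set
$$L(te)=\int_0^t\tau_e(s)\,ds.\tag{3.5}$$
Then $L$ is $C^1$, and the increments of $L'$ dominate the norms of those of $v'$. So $L\in\mathcal K$.

(c) Put $G=\nabla_{\mathcal M}f\circ X$ and $h=u'-u$. Then
$$R_g(u',u)=\langle G(u),R_v(u',u)\rangle+\int_0^1\langle G(u+sh)-G(u),DX(u+sh)h\rangle\,ds.$$
By (3.3), the left side is at least $\kappa\|R_v(u',u)\|-\rho\|h\|^2$. Near $0$ we have $\|G\|\le\kappa/2$, and hence $\|R_v(u',u)\|\le C\|h\|^{1+\beta}$. Apply this bound, with $\|z\|=\|h\|$, to the identity
$$(Dv(u')-Dv(u))z=R_v(u'+z,u)-R_v(u',u)-R_v(u'+z,u').$$
It gives $\|Dv(u')-Dv(u)\|\le C\|h\|^\beta$. ∎

For example, the graph of $u^3\sin(1/u)$ is a $C^1$ curve that is not admissible at the origin. Pavlica [12] constructed a $C^1$ difference of convex functions on $\mathbb R^2$ that has no decomposition into convex functions differentiable at $0$. By (a), a $C^1$ delta-convex surface therefore need not be admissible.

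## 4 Forced Error Bounds

Throughout this section, $\mathcal M$ is admissible at $\bar x$. In (3.3), the term $-\rho\|u\|^2$ is the only thing that can offset the convexity of $L$. We therefore call $\bar x$ a *forcing point* if
$$\lim_{u\to0}\frac{L(u)}{\|u\|^2}=\infty\qquad\text{for every }L\in\mathcal K.$$

### 4.1 Main Result: A Dichotomy

We need a simple instance of Ekeland's principle.

**Lemma 4.1.** *Let $L\in\mathcal K$. For every small $u\ne0$ there is $z$ with*
$$\|z-u\|\le\|u\|/2,\qquad L(z)\le L(u),\qquad\|\nabla L(z)\|\le2L(u)/\|u\|.$$

*Proof.* If $L(u)=0$, take $z=u$. Otherwise let $z$ minimize $L+(2L(u)/\|u\|)\,\|\cdot-u\|$ over the closed ball with center $u$ and radius $\|u\|$. Comparison with $u$ and the bound $L\ge0$ give the first two inequalities. In particular $z$ is an interior minimizer, which gives the third. ∎

**Theorem 4.2.**

*(A) Let $\bar x$ be a forcing point. Then every $f\in\mathcal A$ satisfies*
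$$\lim_{x\to\bar x}\frac{f(x)-f(\bar x)}{\|x-\bar x\|^2}=\infty,\tag{4.1}$$
*satisfies the GEB with $\phi(t)=t$, and has KL exponent $1/2$. Moreover, a doubling gauge $\phi$ is forced if and only if*
$$\|u\|\,\phi(\|u\|)=O(L(u))\qquad\text{for every }L\in\mathcal K.\tag{4.2}$$

*(B) If $\bar x$ is not a forcing point, then some weakly convex $f\in\mathcal A$ has critical points $x_k\to\bar x$ in $\mathcal M$ with $(-1)^k(f(x_k)-f(\bar x))>0$. This function has no local minimum at $\bar x$. It fails (2.3) for every gauge and fails the KL property for every desingularizer.*

*Proof.* (A) Write the trace of $f$ as in (3.3). By (3.2) and the definition of a forcing point, for small $u$ we have
$$g(u)\ge\tfrac\kappa2L(u),\qquad\|\nabla g(u)\|\,\|u\|\ge\kappa L(u)-2\rho\|u\|^2\ge\tfrac\kappa2L(u).\tag{4.3}$$
For $x=\bar x+u+w$, we have $\|x-\bar x\|\le\sqrt2\|u\|+\|w-v(u)\|$. The first inequality in (4.3) and Proposition 2.3(a) therefore give (4.1).

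The second inequality shows that (4.2) implies (2.4), so that $\phi$ is forced. This applies to $\phi(t)=t$, and Proposition 2.3(c) then gives the KL exponent.

Conversely, suppose that $\phi$ is forced, and let $L\in\mathcal K$. Since $L$ is a trace, we may apply (2.4) at the point $z$ of Lemma 4.1:
$$\phi(\|u\|/2)\le\phi(\|z\|)\le C\|\nabla L(z)\|\le2CL(u)/\|u\|.$$
The doubling property yields (4.2).

(B) There are $L\in\mathcal K$ and nonzero $u_k\to0$ with $L(u_k)\le C\|u_k\|^2$. Lemma 4.1 gives nonzero $z_k\to0$ with
$$L(z_k)\le C\|z_k\|^2,\qquad\|\nabla L(z_k)\|\le C\|z_k\|.$$
Pass to a subsequence with $\|z_{k+1}\|\le\|z_k\|/4$. Let $\chi$ be a smooth function on $T$ that is supported in $B_{1/2}(0)$ and equals $1$ near $0$. Define
$$b(u)=\sum_k\chi\Bigl(\frac{u-z_k}{\|z_k\|}\Bigr)\Bigl[(-1)^k\|z_k\|^2-L(z_k)-\langle\nabla L(z_k),u-z_k\rangle\Bigr].$$
The summands have disjoint supports and uniformly bounded Hessians. Also $b(u)=O(\|u\|^2)$ and $\nabla b(u)=O(\|u\|)$. Thus $b$ is $C^1$, and $b+\rho\|\cdot\|^2$ is convex for large $\rho$.

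It follows that $L+b+\rho\|\cdot\|^2\in\mathcal K$. Hence $g=L+b$ is the trace of a function $f$ constructed as in Theorem 3.2. We have $\nabla g(z_k)=0$ and $g(z_k)=(-1)^k\|z_k\|^2$. Taking $y=0$ in (3.4) shows that $0\in\hat\partial f(X(z_k))$. The points $x_k=X(z_k)$ therefore have zero residual and zero slope, which proves the remaining assertions. ∎

### 4.2 Main Result: The Forced Gauge

We now replace the quantifier over $\mathcal K$ by the curvature function $\tau$. One direction holds for every admissible manifold.

**Proposition 4.3.** *For every $f\in\mathcal A$ there are $c,C>0$ such that*
$$\|\nabla_{\mathcal M}f(X(te))\|\ge c\,\tau_e(t)-Ct$$
*for all unit $e\in T$ and all small $t>0$. If $\tau(t)/t\to\infty$ as $t\downarrow0$, then $\bar x$ is a forcing point, and every doubling gauge $\phi=O(\tau)$ is forced.*

*Proof.* By (3.3) and Lemma 3.3, $\langle\nabla g(te),e\rangle\ge\kappa\tau_e(t)-2\rho t$. Together with (2.1), this gives the inequality. If $\tau(t)/t\to\infty$, it gives (2.4) for every doubling $\phi=O(\tau)$, including $\phi(t)=t$. So Theorem 4.2(B) cannot apply, and $\bar x$ is a forcing point. ∎

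For the converse, we must construct objectives that are as flat as the flattest normal section.

**Theorem 4.4.** *Suppose that one of the following holds near $\bar x$.*

*(a) $\mathcal M$ is a curve of finite total curvature.*

*(b) $\mathcal M=F^{-1}(0)$, where $F=(F_1,\dots,F_\ell)$ is $C^1$, $DF(\bar x)$ is surjective, and each $F_i$ is weakly convex.*

*(c) The map $v$ is $C^3$ outside $0$ and, for some $\beta\in(0,1)$,*
$$\|D^2v(u)\|\le C\|u\|^{\beta-1},\qquad\|D^3v(u)\|\le C\|u\|^{\beta-2}.$$

*Then $\mathcal M$ is admissible at $\bar x$, and $\bar x$ is a forcing point if and only if $\tau(t)/t\to\infty$ as $t\downarrow0$. At a forcing point, a doubling gauge $\phi$ is forced if and only if $\phi=O(\tau)$.*

In cases (a) and (b), a single control will serve for all directions. Case (c) is harder, since a section can be straight while the mixed second derivatives of $v$ blow up along it. The flattest direction may also change with the scale. The next two lemmas, proved in Appendix B, handle these two difficulties.

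**Lemma 4.5.** *Assume (c) and $m\ge2$, and put $\gamma=\beta/3$. For each unit $e\in T$ there is $L_e\in\mathcal K$ such that*
$$L_e(u)\le C\|u\|^{1+\gamma},\qquad L_e(te)\le t\,\tau_e(t)+Ct^2\quad(t\ge0).$$
*The domain of $L_e$ and the constant $C$ do not depend on $e$.*

**Lemma 4.6.** *Let $L_k\in\mathcal K$ be defined on a common ball and satisfy $L_k(u)\le C\|u\|^{1+\gamma}$, with $C,\gamma>0$ independent of $k$. Let $u_k\to0$ be nonzero. Then some $L\in\mathcal K$ satisfies*
$$L(u_k)\le L_k(u_k)+\|u_k\|^2\qquad\text{for infinitely many }k.$$

*Proof of Theorem 4.4.* We claim that for all sequences of numbers $t_k\downarrow0$ and unit vectors $e_k\in T$, some $L\in\mathcal K$ satisfies
$$L(t_ke_k)\le Ct_k\bigl(\tau_{e_k}(t_k)+t_k\bigr)\qquad\text{for infinitely many }k.\tag{4.4}$$

**Case (a).** The control (3.5) satisfies $L(te)\le t\tau_e(t)$.

**Case (b).** Choose $\lambda\ge0$ so that each $F_i+\frac\lambda2\|\cdot\|^2$ is convex near $\bar x$. Let $J(u)$ be the restriction of $DF(X(u))$ to $N$. It is invertible for small $u$. Since $F\circ X=0$ and $DF(X(u))DX(u)=0$, we have
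$$R_F(X(u'),X(u))=-J(u)R_v(u',u).\tag{4.5}$$
By (2.1), each component of the left side is at least $-\lambda\|u'-u\|^2$. Write $R=R_v(u',u)$ and $\mathbf 1=(1,\dots,1)$. It follows that
$$\|J(u)R\|_1\le-\langle J(u)^*\mathbf 1,R\rangle+2\ell\lambda\|u'-u\|^2.$$
Put $a=-J(0)^*\mathbf 1$. There is $\sigma>0$ such that, for small $u$, we have $\|J(u)w\|_1\ge2\sigma\|w\|$ for all $w\in N$ and $\|J(u)^*\mathbf 1+a\|\le\sigma$. Hence
$$\sigma\|R\|\le\langle a,R\rangle+2\ell\lambda\|u'-u\|^2.$$
This says that
$$L=\sigma^{-1}\bigl(\langle a,v\rangle+2\ell\lambda\|\cdot\|^2\bigr)\tag{4.6}$$
is a control. It satisfies (4.4) by (2.2).

**Case (c).** If $m=1$, then $v''$ is integrable and case (a) applies. If $m\ge2$, apply Lemma 4.6 to the controls $L_{e_k}$ of Lemma 4.5 and the points $t_ke_k$.

This proves the claim, and in particular admissibility. The two "if" statements follow from Proposition 4.3.

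For the converses, take any $t_k\downarrow0$ and choose $e_k$ with $\tau_{e_k}(t_k)\le\tau(t_k)+t_k$. If $\tau(t_k)=O(t_k)$, then (4.4) shows that $\bar x$ is not a forcing point. If $\tau(t)/t\to\infty$ and $\phi(t_k)/\tau(t_k)\to\infty$, then (4.4) shows that (4.2) fails, so $\phi$ is not forced. ∎

**Remark 4.7.** In case (b), the distance to the tangent space already gives the answer. By (3.2), (4.6) and Theorem 4.2, $\bar x$ is a forcing point if and only if $\|v(u)\|/\|u\|^2\to\infty$. The forced doubling gauges are then those with $\|u\|\phi(\|u\|)=O(\|v(u)\|)$.

Case (c) settles the examples in (1.1).

**Corollary 4.8.** *Let $v$ be positively homogeneous of degree $p\in(1,2)$ and $C^3$ outside $0$. If $v$ vanishes only at $0$, the forced doubling gauges are exactly those with $\phi(t)=O(t^{p-1})$. Otherwise no gauge is forced.*

*Proof.* Condition (c) holds with $\beta=p-1$, and $\tau_e(t)=p\|v(e)\|t^{p-1}$. ∎

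The bound on $D^3v$ in (c) cannot be dropped. Appendix A gives a surface that satisfies the bound on $D^2v$, has $\tau\equiv0$, and still forces a Hölder gauge.

## 5 The Set of Forcing Points

We now let the base point vary. Let $E$ be the set of forcing points of $\mathcal M$. For $\alpha\in(0,1)$, let $E_\alpha\subset E$ be the set of points at which $\mathcal M$ forces $t^\alpha$. The facts on Hausdorff dimension used below are in [13, Chs. 2 and 9].

**Theorem 5.1.** *For every $m$-dimensional $C^1$ manifold, $E$ has $m$-dimensional measure zero and*
$$\dim_HE_\alpha\le m\alpha.$$
*For each $m\ge1$ and $\alpha\in(0,1)$, equality holds for the graph of some convex $C^1$ function on $\mathbb R^m$.*

*Proof.* It suffices to prove the upper bounds near one admissible point $\bar x$, since countably many such neighborhoods cover $E$. Fix $L\in\mathcal K$. For $z\in T$ near $0$, consider the convex function
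$$f_z(x)=f_L(x)-\langle\nabla L(z),x-\bar x\rangle.$$
By (3.4), $\partial f_z$ is continuous along $\mathcal M$, and $\partial f_z(X(z))=\{y-Dv(z)^*y:y\in\mathbb B\}$. This set is a neighborhood of $0$ in the normal space at $X(z)$. So $f_z\in\mathcal A(\mathcal M,X(z))$. Moreover,
$$f_z(X(u))-f_z(X(z))=R_L(u,z).$$

If $X(z)\in E$, then (4.1) gives $R_L(u,z)/\|u-z\|^2\to\infty$ as $u\to z$. By Alexandrov's theorem [11, Thm. 13.51], the convex function $L$ has a second-order expansion almost everywhere. Hence $E$ is a null set.

If $X(z)\in E_\alpha$, then Proposition 2.3(b) and (2.1) give an integer $j$ such that
$$\|u-z\|^\alpha\le j\,\|\nabla L(u)-\nabla L(z)\|\qquad\text{whenever }\|u-z\|\le1/j.$$
Split the points $z$ with a given $j$ into finitely many sets of diameter at most $1/j$. On each set, $\nabla L$ is injective and its inverse is Hölder continuous with exponent $1/\alpha$. The image under $\nabla L$ lies in $T$ and so has dimension at most $m$. The set itself therefore has dimension at most $m\alpha$.

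For sharpness, let $K\subset[0,1]$ be the symmetric Cantor set with two pieces of ratio $\lambda=2^{-1/\alpha}$. Let $\mu$ be the measure that gives mass $2^{-i}$ to each interval of generation $i$. Define
$$H_0(t)=\int_0^t\mu((-\infty,s])\,ds,\qquad H(u)=\sum_{i=1}^mH_0(u_i),$$
and let $\mathcal M$ be the graph of the convex $C^1$ function $H$.

For $j\ge2$, let $K_j\subset K$ consist of the points whose binary address, cut into consecutive blocks of length $j$, has no constant block. Fix $s\in K_j$ and $t\in(0,1)$, and choose $i\ge1$ with $\lambda^{ij}\le t<\lambda^{(i-1)j}$. The interval of generation $ij$ containing $s$ contains an interval of generation $(i+1)j$ on each side of $s$. Thus
$$\min\{\mu([s-t,s]),\ \mu([s,s+t])\}\ge2^{-(i+1)j}\ge4^{-j}t^\alpha.$$
Integration gives $R_H(u,z)\ge c_j\|u-z\|^{1+\alpha}$ for $z\in K_j^m$ and $u$ near $z$.

The quantity $R_H(u,z)$ is proportional to the distance from $(u,H(u))$ to the tangent hyperplane at $(z,H(z))$. In the graph coordinates of Section 2.1 at that point, we therefore have $\|v(u)\|\ge c\|u\|^{1+\alpha}$. Theorem 4.4(b) and (2.2) show that the point lies in $E_\alpha$.

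Finally, $K_j^m$ is self-similar with $(2^j-2)^m$ disjoint pieces of ratio $\lambda^j$. Its dimension is $m\alpha\log_2(2^j-2)/j$, which tends to $m\alpha$ as $j\to\infty$. ∎

## 6 Discussion and Application

### 6.1 The $\ell_p$ Sphere with Linear Constraints

Let $1<p<2$ and $r>0$, put $F_0(x)=\sum_i|x_i|^p$, and consider
$$\mathcal M=\{x:\ F_0(x)=r^p,\ Ax=b\}.$$
Assume that $\nabla F_0(\bar x)$ and the rows of $A$ are linearly independent and that $m\ge1$. Let $I=\{i:\bar x_i=0\}$.

**Proposition 6.1.** *If $e_I\ne0$ for every nonzero $e\in T$, then the doubling gauges forced at $\bar x$ are exactly those with $\phi(t)=O(t^{p-1})$. Otherwise no gauge is forced.*

*Proof.* The linear constraints have zero remainder. By (4.5), $\|v(u)\|$ is therefore comparable to
$$R_{F_0}(X(u),\bar x)=\|(u+v(u))_I\|_p^p+Q(u),\qquad0\le Q(u)\le C\|u\|^2,$$
where $Q$ collects the terms with $i\notin I$. In the first case, this is comparable to $\|u\|^p$, because $v(u)=o(\|u\|)$. If instead $e_I=0$ for a unit $e\in T$, then $\|v(te)\|\le C(\|v(te)\|^p+t^2)$, and so $v(te)=O(t^2)$. Remark 4.7 gives both conclusions. ∎

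Without linear constraints, the first case occurs exactly on the coordinate axes. This explains the example in [1, Sec. 6.1]. The gauge $t^{p-1}$ found there holds in every dimension and for every $f\in\mathcal A$, convex or not. Each such $f$ has a strict local minimum at $\bar x$ and KL exponent $(p-1)/p$, with no second-order condition to check.

### 6.2 Local Convergence

As is known for higher-order metric subregularity [14], a gauge $t^\alpha$ with $\alpha<1$ yields superlinear convergence. Suppose that $\mathcal M$ forces such a gauge, and let $f\in\mathcal A$. Let $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$, with
$$\operatorname{dist}(0,\hat\partial f(x_{k+1}))\le C\|x_{k+1}-x_k\|.$$
This condition holds for the proximal point method with a fixed step. It also holds for the proximal gradient method with a fixed step and a Lipschitz gradient.

For $d_k=\|x_k-\bar x\|$, the GEB gives $d_{k+1}^\alpha\le C(d_k+d_{k+1})$. The last term can be absorbed into the left side for large $k$, so $d_{k+1}=O(d_k^{1/\alpha})$. This order of convergence is guaranteed by the manifold alone.

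## 7 Conclusion

Under $C^1$ partial smoothness, the active manifold and the restricted objective cannot be chosen independently. We have characterized the possible pairs and shown that a manifold either forces local minimality, a linear error bound and KL exponent $1/2$, or forces none of them. For three classes of manifolds, the curvature of normal sections determines the forced gauges. For a general manifold, our exact criterion (4.2) still refers to controls, and the curvature test is only sufficient. We do not know whether that test is also necessary for every semialgebraic admissible manifold.

## Appendix A: A Forcing Surface That Contains a Line

Fix $\alpha\in(0,1)$. For $k\ge2$, put $r_k=2^{-k}$ and $\delta_k=2^{-k^2}$. Let $\chi$ be smooth, supported in $(1,2)$, and equal to $1$ on $[5/4,7/4]$. In polar coordinates, define
$$v(r,\vartheta)=\sum_{k\ge2}r_k^{\alpha-1}\delta_k^2\,\chi(r/r_k)\,\sin(r/\delta_k)\,\sin(2^k\vartheta),$$
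and let $\mathcal M\subset\mathbb R^3$ be the graph of $v$.

Since $\delta_k\le r_k^2$, on the $k$th annulus we have $\|D^jv\|\le Cr_k^{\alpha-1}\delta_k^{2-j}$ for $j=0,1,2$. Thus $v$ is $C^1$, is smooth outside $0$, and satisfies $\|D^2v(u)\|\le C\|u\|^{\alpha-1}$. The Hessian of $\|u\|^{1+\alpha}$ is at least $\alpha(1+\alpha)\|u\|^{\alpha-1}\mathrm{Id}$. So a multiple of $\|u\|^{1+\alpha}$ is a control, and $\mathcal M$ is admissible at the origin.

The surface has contact of infinite order with its tangent plane. It also contains the line $\vartheta\in\{0,\pi\}$, so $\tau\equiv0$.

Now let $L$ be any control, and let $e$ be a direction with $|\sin(2^k\vartheta)|=1$. For large $k$,
$$\tau_e(2r_k)\ge r_k^{\alpha-1}\int_{5r_k/4}^{7r_k/4}|\sin(r/\delta_k)|\,dr\ge cr_k^\alpha.$$
Integrating the inequality of Lemma 3.3 gives $L(te)\ge2cr_k^{1+\alpha}$ for $t\in[4r_k,8r_k]$. Every unit vector $e'$ is within $\pi r_k$ of such an $e$, and $L$ is $1$-Lipschitz near $0$. Hence
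$$L(te')\ge2cr_k^{1+\alpha}-8\pi r_k^2\qquad\text{for }t\in[4r_k,8r_k].$$
It follows that $L(u)\ge c\|u\|^{1+\alpha}$ near $0$. By Theorem 4.2, the origin is a forcing point, and the forced doubling gauges are exactly those with $\phi(t)=O(t^\alpha)$.

## Appendix B: Proofs of Results in Section 4

### B.1 Proof of Lemma 4.5

Write $u=se+z$ with $z\perp e$. Let $d=d(u)$ be the distance from $u$ to the ray $\mathbb R_+e$. This function is convex, is $C^1$ off the ray, and equals $\|z\|$ when $s\ge0$.

Put $a=(1+2\gamma)/(1+\gamma)\in(1,2)$ and define
$$G(u)=\max_{0\le\lambda\le1}\{a\lambda^{a-1}d-(a-1)\lambda^as\}=\begin{cases}d^as^{1-a},&d<s,\\ ad-(a-1)s,&d\ge s.\end{cases}$$
The function $G$ is convex, nonnegative, positively homogeneous of degree one, and $C^1$ outside $0$. Consequently,
$$W_1=G^{1+\gamma}\qquad\text{and}\qquad W_2=(\|u\|-s)^{1+\beta}$$
are convex $C^1$ functions that vanish on the ray. We will show that
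$$L_e(u)=\int_0^{\max\{s,0\}}\tau_e(t)\,dt+\Lambda\bigl(W_1(u)+W_2(u)+\|u\|^2\bigr)$$
is a control for a large constant $\Lambda$ independent of $e$.

By hypothesis (c),
$$\tau_e(t)=\int_0^t\|D^2v(se)[e,e]\|\,ds\le Ct^\beta.$$
So $L_e$ is a sum of convex $C^1$ functions and satisfies both bounds of the lemma. It remains to prove that $L_e-\langle y,v\rangle$ is locally convex off the ray whenever $\|y\|\le1$. We use two open regions that cover the complement of the ray.

**The region $d>s/2$, off the ray.** The Hessian of $W_2$ is positive definite off the ray. Indeed, the Hessian of $\|u\|-s$ has kernel $\mathbb Ru$, and the derivative of $\|u\|-s$ in the direction $u$ is positive. Homogeneity and compactness give $D^2W_2\succeq c\|u\|^{\beta-1}\mathrm{Id}$ in this region. Thus $\Lambda W_2-\langle y,v\rangle$ is locally convex there for large $\Lambda$. The other terms of $L_e$ are convex.

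**The region $0<d<s$.** Put $q=d/s$, and write a direction as $h=\sigma e+\zeta$ with $\zeta\perp e$. The bound on $D^3v$ gives $\|D^2v(u)-D^2v(se)\|\le Cs^{\beta-1}q$. Hence
$$\|D^2v(u)[h,h]\|\le\tau_e'(s)\sigma^2+C\mathcal E,\qquad\mathcal E=s^{\beta-1}\bigl(q\sigma^2+|\sigma|\|\zeta\|+\|\zeta\|^2\bigr).\tag{B.1}$$
The term $\tau_e'(s)\sigma^2$ is the second derivative, in direction $h$, of the integral in $L_e$. We must therefore dominate $\mathcal E$.

In this region $W_1=d^{\,b}s^{-\gamma}$ with $b=1+2\gamma$. Put $\xi=\langle z,\zeta\rangle/d^2$ and $\eta=\sigma/s$, and let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $z$. Differentiation gives
$$D^2W_1[h,h]=W_1\Bigl(2\gamma b\,\xi^2-2\gamma b\,\xi\eta+\gamma(1+\gamma)\eta^2+b\,\|\zeta^\perp\|^2/d^2\Bigr).$$
The quadratic form in $(\xi,\eta)$ has positive diagonal entries and determinant $b\gamma^2>0$. Since $W_1=q^{1+2\gamma}s^{1+\gamma}$, we obtain
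$$D^2W_1[h,h]\ge c\,q^{2\gamma}s^{\gamma-1}\bigl(q\sigma^2+\|\zeta\|^2/q\bigr).\tag{B.2}$$

Recall that $\beta=3\gamma$ and $q,s\le1$. If $q\ge s$, then
$$q^{2\gamma}s^{\gamma-1}\ge s^{\beta-1}\qquad\text{and}\qquad\mathcal E\le2s^{\beta-1}\bigl(q\sigma^2+\|\zeta\|^2/q\bigr).$$
If $q<s$, then, because $2\gamma<1$,
$$q^{2\gamma-1}s^{\gamma-1}\ge s^{\beta-2}\qquad\text{and}\qquad\mathcal E\le2s^{\beta-1}\bigl(s\sigma^2+\|\zeta\|^2/s\bigr)\le2\sigma^2+2s^{\beta-2}\|\zeta\|^2.$$
In both cases, (B.2) yields $\mathcal E\le C(D^2W_1[h,h]+\|h\|^2)$. By (B.1), we have $D^2L_e[h,h]\ge\|D^2v[h,h]\|$ in this region for large $\Lambda$. None of the constants depends on $e$. ∎

### B.2 Proof of Lemma 4.6

We patch the controls with a regularized maximum, in the manner of Richberg [15]. Let $|t|_\delta=|t|$ for $|t|\ge\delta$, and $|t|_\delta=(t^2+\delta^2)/(2\delta)$ otherwise. Set
$$M_\delta(a,b)=\tfrac12\bigl(a+b+|a-b|_\delta\bigr).$$
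This function is convex and $C^1$, and its partial derivatives are nonnegative with sum one. It differs from $\max\{a,b\}$ by at most $\delta$, and equals it when $|a-b|\ge\delta$. It also satisfies $M_\delta(a+t,b+t)=M_\delta(a,b)+t$. Therefore, if $\Phi-\langle y,v\rangle$ and $\Psi-\langle y,v\rangle$ are convex, so is $M_\delta(\Phi,\Psi)-\langle y,v\rangle$.

Let $t_k=\|u_k\|$, and let $C$ be the constant in the hypothesis. We choose a subsequence and radii $r_k$ inductively. Given $t_k$, take $r_k<t_k/3$ so small that the numbers
$$\delta_k=C(3r_k)^{1+\gamma},\qquad\varepsilon_k=3\delta_k/r_k$$
satisfy $\varepsilon_k\le2^{-k}t_k$. Then take the next term of the subsequence with $t_{k+1}<r_k$. In particular, $\sum_{j\ge k}\varepsilon_j\le t_k$.

Define
$$\Phi_k(u)=L_k(u)+\sum_{j\ge k}\varepsilon_j\bigl(\|u\|-2r_j\bigr).$$
Each $\Phi_k$ is $C^1$ outside $0$, and $\Phi_k-\langle y,v\rangle$ is convex for $\|y\|\le1$. For $\|u\|\le3r_k$ we have $|L_k-L_{k+1}|\le\delta_k$. Hence
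$$\Phi_k-\Phi_{k+1}\le-2\delta_k\ \text{ on }\|u\|=r_k,\qquad\Phi_k-\Phi_{k+1}\ge2\delta_k\ \text{ on }\|u\|=3r_k.\tag{B.3}$$

On the ball of radius $r_1$, put $L(0)=0$ and, for $k\ge2$,
$$L=\begin{cases}\Phi_k,&3r_k\le\|u\|\le r_{k-1},\\ M_{\delta_k}(\Phi_k,\Phi_{k+1}),&r_k\le\|u\|\le3r_k.\end{cases}$$
By (B.3), adjacent formulas agree near their common sphere. So outside $0$, the function $L$ is $C^1$ and each $L-\langle y,v\rangle$ is locally convex.

For small $u\ne0$, convexity and nonnegativity of $L_k$ give
$$\|\nabla L_k(u)\|\,\|u\|\le\max_{\|u'-u\|\le\|u\|}L_k(u')\le C(2\|u\|)^{1+\gamma}.$$
The sum added to $L_k$ in $\Phi_k$ has gradient of norm at most $t_k$ and absolute value at most $t_k(\|u\|+2r_k)$. It follows that $L(u)\to0$ and $\nabla L(u)\to0$ as $u\to0$. Thus $L$ is $C^1$ on the whole ball, and $L\in\mathcal K$.

Finally, $3r_k<t_k<r_{k-1}$, so $L(u_k)=\Phi_k(u_k)\le L_k(u_k)+t_k^2$ for every $k\ge2$. ∎
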